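\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(A\arabic{assumption})}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\uarg}{\,\cdot\,}

\title[Adaptive MCMC limit theorems from one identity]{Limit theorems for adaptive Markov chain Monte Carlo from one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

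\begin{document}

\begin{abstract}
The averages of an adaptive Markov chain Monte Carlo (MCMC) algorithm are commonly studied by approximating them with a martingale and appealing to martingale limit theory. In this way, Laitinen and Vihola obtained weak and strong laws of large numbers and a central limit theorem under simultaneous uniform ergodicity and waning adaptation. We give a shorter proof of their theorem, with the same assumptions, which uses no martingale limit theorem. All three conclusions come from one explicit product which depends on a complex parameter and has expectation one. Real values of the parameter give the laws of large numbers, and imaginary values give the central limit theorem.
\end{abstract}

\maketitle

\section{Introduction}

Adaptive Markov chain Monte Carlo (MCMC) algorithms, beginning with the adaptive Metropolis of \citep{hst}, choose each Markov transition in the light of the earlier samples. The samples then need not form a Markov chain, and their averages require limit theorems of their own. Laitinen and Vihola \citep[Theorem 9]{lv} proved a result of this kind for bounded test functions and simultaneously uniformly ergodic transitions. If the total change in the transitions during $n$ steps is $o(n)$, a law of large numbers holds. If it is $o(\sqrt n)$ and an average of conditional variances converges, a central limit theorem holds.

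Their proof follows Andrieu and Moulines \citep{am}, who used the Poisson equation to approximate the sums by a martingale. Variants of this approximation also underlie \citep{af} and the recent work \citep{hlrr,hr} on increasingly rare adaptation. In \citep{lv}, the approximation error is bounded by comparing all powers of two transitions. The martingale is then treated twice: by the martingale convergence theorem and Kronecker's lemma, and by the martingale central limit theorem \citep[Corollary 3.1]{hh}. The coupling argument of \citep{rr} avoids martingale theory, but for the averages it gives only a weak law.

We keep the Poisson equation, and replace the martingale limit theory by the observation that a certain product has mean one. The devices involved are classical. Products of this form appear in the large deviation bounds of Donsker and Varadhan \citep{dv}. Exponential moments are a familiar route to strong laws \citep{azuma}, and were combined with the Poisson equation in \citep{go}. Dividing by conditional characteristic functions is the idea behind the `principle of conditioning' \citep{jakubowski}; see \citep{mcleish} for a related product. We compare two Poisson solutions by the resolvent identity, as in the perturbation theory of Markov chains \citep{schweitzer,gm}. Our contribution is to combine these into one short calculation which proves the whole theorem.

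We first introduce the process and the product (Section \ref{sec:product}), and choose the factors of the product with the help of \emph{simultaneous uniform ergodicity} (Section \ref{sec:uniform}). We then evaluate the product and deduce the theorem under \emph{waning adaptation} (Section \ref{sec:waning}). We close with two by-products (Section \ref{sec:extensions}) and a comparison with the earlier proof (Section \ref{sec:discussion}).

\section{Adaptive MCMC and a product with mean one}
\label{sec:product}

Let $\X$ and $\Sp$ be arbitrary measurable spaces and $\pi$ a probability measure on $\X$. Let $P_s$, $s\in\Sp$, be $\pi$-invariant Markov transitions on $\X$, such that $P_s(x,A)$ is jointly measurable in $(s,x)$ for each measurable $A$. The algorithm produces parameters $S_k\in\Sp$ and samples $X_k\in\X$, about which we assume the following.

\begin{assumption}
\label{a:markov}
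The process $(S_k,X_k)_{k\ge0}$ is adapted to a filtration $(\F_k)_{k\ge0}$, and
$$
\P(X_{k+1}\in A\mid\F_k)=P_{S_k}(X_k,A)\qquad\text{a.s.}
$$
whenever $k\ge 0$ and $A\subset\X$ is measurable.
\end{assumption}

\begin{remark}
\label{rem:measurable}
As usual, these properties pass from sets to functions (Appendix \ref{app:measurable}). If $(s,x)\mapsto u_s(x)\in\Cx$ is bounded and measurable, then so is $(s,x)\mapsto P_su_s(x)=\int P_s(x,\mathrm{d}y)u_s(y)$, and
\begin{equation}
\E[u_{S_k}(X_{k+1})\mid\F_k]=P_{S_k}u_{S_k}(X_k)\qquad\text{a.s.}
\label{eq:one-step}
\end{equation}
\end{remark}

We fix a bounded measurable $\varphi:\X\to\R$, write $\bar\varphi=\varphi-\pi(\varphi)$, and study the sums
$$
T_n=\sum_{k=1}^n\bar\varphi(X_k).
$$

Let $u$ be as in Remark \ref{rem:measurable}, with $\inf_{s,x}|P_su_s(x)|>0$. Then
\begin{equation}
\E\bigg[\prod_{k=1}^n\frac{u_{S_{k-1}}(X_k)}{P_{S_{k-1}}u_{S_{k-1}}(X_{k-1})}\bigg]=1,
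\label{eq:product}
\end{equation}
because the $k$th factor is bounded and $\F_k$-measurable, and has conditional mean one given $\F_{k-1}$ by \eqref{eq:one-step}. The proof of the main theorem uses \ref{a:markov} only through \eqref{eq:product}. Our aim is to choose $u$ so that the product resembles $e^{zT_n}$ for small $z\in\Cx$.

\section{Uniformly ergodic transitions}
\label{sec:uniform}

We write $\|f\|_\infty=\sup_x|f(x)|$, and $L_0^\infty(\pi)$ for the Banach space of bounded measurable $f:\X\to\R$ with $\pi(f)=0$, under this norm. The total variation distance $d_\tv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ satisfies $|\mu(f)-\nu(f)|\le2\|f\|_\infty d_\tv(\mu,\nu)$. We measure the difference of two transitions by
$$
d(s,s')=\sup_{x\in\X}d_\tv\big(P_s(x,\uarg),P_{s'}(x,\uarg)\big).
$$

\begin{assumption}[Simultaneous uniform ergodicity]
\label{a:uniform}
For some $C<\infty$ and $\rho\in[0,1)$,
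$$
\sup_{s\in\Sp,\,x\in\X}d_\tv\big(P_s^j(x,\uarg),\pi\big)\le C\rho^j,\qquad j\ge0.
$$
\end{assumption}

From now on we assume \ref{a:markov} and \ref{a:uniform}, and set
$$
K=\frac{2C}{1-\rho},\qquad
g_s=\sum_{j=0}^\infty P_s^j\bar\varphi,\qquad
v_s=P_s(g_s^2)-(P_sg_s)^2,\qquad
V_n=\sum_{k=0}^{n-1}v_{S_k}(X_k).
$$
The series converges uniformly in $(s,x)$ by \ref{a:uniform}, so $g_s(x)$ and $v_s(x)$ are jointly measurable by Remark \ref{rem:measurable}. Multiplying $\varphi$ by $a>0$ multiplies $T_n$ and $g_s$ by $a$, and $V_n$ by $a^2$. We therefore lose no generality in assuming throughout that
\begin{equation}
K\|\bar\varphi\|_\infty\le 1/2.
\label{eq:scale}
\end{equation}

\begin{lemma}
\label{lem:poisson}
For all $s,s'\in\Sp$,
$$
g_s-P_sg_s=\bar\varphi,\qquad \|g_s\|_\infty\le1/2\qquad\text{and}\qquad\|g_s-g_{s'}\|_\infty\le Kd(s,s').
$$
\end{lemma}
\begin{proof}
The operator $P_s^j$ maps $L_0^\infty(\pi)$ into itself with norm at most $2C\rho^j$. Hence $\sum_jP_s^j$ is the inverse of $I-P_s$ on this space, and has norm at most $K$. This gives the first two claims. It also gives the third, because
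$$
(I-P_s)(g_s-g_{s'})=\bar\varphi-(I-P_s)g_{s'}=(P_s-P_{s'})g_{s'},
$$
and the right side has norm at most $2\|g_{s'}\|_\infty d(s,s')\le d(s,s')$.
\end{proof}

We will take $u_s=e^{zg_s}$ in \eqref{eq:product}. The denominators are then given by a Taylor expansion. Note that $v_s(x)$ is the variance of $g_s$ under $P_s(x,\uarg)$, so $0\le v_s\le1$ and $0\le V_n\le n$.

\begin{lemma}
\label{lem:taylor}
For all $s\in\Sp$, $x\in\X$ and $z\in\Cx$ with $|z|\le1/2$,
$$
P_s(e^{zg_s})(x)=\exp\Big(zP_sg_s(x)+\frac{z^2}{2}v_s(x)+r\Big),
$$
where $r=r(s,x,z)$ satisfies $|r|\le|z|^3$, and is real if $z$ is.
\end{lemma}
\begin{proof}
For complex $|a|\le1/2$, the power series give $|e^a-1-a-a^2/2|\le|a|^3/2$ and $|\log(1+a)-a|\le|a|^2$. Under $P_s(x,\uarg)$, the function $f=g_s-P_sg_s(x)$ has mean zero and variance $v_s(x)$, and $|f|\le1$. Therefore $w=P_s(e^{zf})(x)-1$ satisfies, in turn,
$$
\Big|w-\frac{z^2}{2}v_s(x)\Big|\le\frac{|z|^3}{2},\qquad
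|w|\le|z|^2,\qquad
|\log(1+w)-w|\le|z|^4\le\frac{|z|^3}{2}.
$$
Take $r=\log(1+w)-z^2v_s(x)/2$.
\end{proof}

The next condition is needed only for the central limit theorem.

\begin{assumption}
\label{a:variance}
$V_n/n$ converges in probability to a constant $\sigma_\varphi^2\in[0,\infty)$.
\end{assumption}

\section{Limit theorems under waning adaptation}
\label{sec:waning}

Let $D_1,D_2,\ldots$ be $[0,1]$-valued random variables with $d(S_k,S_{k-1})\le D_k$. The following condition on their growth is from \citep{lv}.

\begin{assumption}[Waning adaptation]
\label{a:waning}
For a given $p>0$, we have $n^{-p}\sum_{k=1}^nD_k\to0$, either in probability (\emph{weakly $p$-waning} adaptation) or almost surely (\emph{strongly $p$-waning} adaptation).
\end{assumption}

The role of this condition becomes visible once the product is written out.

\begin{lemma}
\label{lem:identity}
For $z\in\Cx$ with $|z|\le1/2$, let $L_n(z)$ be the product in \eqref{eq:product} with $u_s=e^{zg_s}$. Then $\E[L_n(z)]=1$ and
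\begin{equation}
L_n(z)=\exp\Big(z(T_n+B_n)-\frac{z^2}{2}V_n-\epsilon_n(z)\Big),
\label{eq:identity}
\end{equation}
where $B_n$ is real and does not depend on $z$, $\epsilon_n(z)$ is real if $z$ is, and
$$
|B_n|\le1+K\sum_{k=1}^nD_k,\qquad|\epsilon_n(z)|\le n|z|^3.
$$
\end{lemma}
\begin{proof}
By Lemma \ref{lem:taylor}, the denominators are bounded away from zero, so \eqref{eq:product} applies. The same lemma gives \eqref{eq:identity}, where $\epsilon_n(z)$ is the sum of the $n$ remainders and
\begin{align*}
B_n&=\sum_{k=1}^n\big[g_{S_{k-1}}(X_k)-P_{S_{k-1}}g_{S_{k-1}}(X_{k-1})-\bar\varphi(X_k)\big]\\
&=\sum_{k=1}^n\big(g_{S_{k-1}}-g_{S_k}\big)(X_k)+P_{S_n}g_{S_n}(X_n)-P_{S_0}g_{S_0}(X_0).
\end{align*}
Here we substituted $\bar\varphi=g_{S_k}-P_{S_k}g_{S_k}$ in the $k$th term and telescoped. The bound on $B_n$ now follows from Lemma \ref{lem:poisson}.
\end{proof}

We can now prove the theorem of Laitinen and Vihola \citep[Theorem 9]{lv}. Our assumptions \ref{a:markov}--\ref{a:waning} are their (A1), (A3), (A4) and (A5), in that order.

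\begin{theorem}
\label{thm:main}
Let $\varphi$ be bounded and measurable, and assume \ref{a:markov} and \ref{a:uniform}.
\begin{enumerate}[(i)]
\item Weakly $1$-waning adaptation implies $n^{-1}\sum_{k=1}^n\varphi(X_k)\to\pi(\varphi)$ in probability.
\item Strongly $1$-waning adaptation implies $n^{-1}\sum_{k=1}^n\varphi(X_k)\to\pi(\varphi)$ almost surely.
\item Weakly (or strongly) $1/2$-waning adaptation and \ref{a:variance} imply
$$
\frac1{\sqrt n}\sum_{k=1}^n\big[\varphi(X_k)-\pi(\varphi)\big]\xrightarrow{n\to\infty}N(0,\sigma_\varphi^2)\qquad\text{in distribution.}
$$
\end{enumerate}
\end{theorem}
\begin{proof}
For (i) and (ii), we use real $z$. Let $z_n=\sqrt{(\log n)/n}$, which is at most $1/2$ for $n\ge9$. For either sign, the positive series $\sum_{n\ge9}n^{-2}L_n(\pm z_n)$ has finite mean. Hence, almost surely, $L_n(\pm z_n)\le n^2$ for all large $n$. Taking logarithms in \eqref{eq:identity}, we get
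$$
z_n|T_n+B_n|\le2\log n+nz_n^2/2+nz_n^3\le3\log n.
$$
Thus, almost surely, for all large $n$,
\begin{equation}
|T_n|\le3\sqrt{n\log n}+1+K\sum_{k=1}^nD_k.
\label{eq:rate}
\end{equation}
Dividing by $n$ proves both claims.

For (iii), we use imaginary $z$. Fix $t\in\R$ and let $n\ge4t^2$. By \eqref{eq:identity},
\begin{equation}
L_n\Big(\frac{it}{\sqrt n}\Big)=e^{itT_n/\sqrt n}\,W_n,\qquad
W_n=\exp\bigg(\frac{itB_n}{\sqrt n}+\frac{t^2V_n}{2n}-\epsilon_n\Big(\frac{it}{\sqrt n}\Big)\bigg).
\label{eq:imaginary}
\end{equation}
In the exponent of $W_n$, the first term is purely imaginary and tends to zero in probability by waning. The second lies in $[0,t^2/2]$ and tends to $t^2\sigma_\varphi^2/2$ in probability. The third has modulus at most $|t|^3/\sqrt n$. So the $W_n$ are uniformly bounded and converge in probability to $c=e^{t^2\sigma_\varphi^2/2}$. Since $L_n(it/\sqrt n)$ has mean one,
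$$
\big|1-c\,\E[e^{itT_n/\sqrt n}]\big|=\big|\E[e^{itT_n/\sqrt n}(W_n-c)]\big|\le\E|W_n-c|\to0.
$$
The characteristic function of $T_n/\sqrt n$ thus converges pointwise to that of $N(0,\sigma_\varphi^2)$, which implies convergence in distribution by L\'evy's continuity theorem.
\end{proof}

\section{Extensions}
\label{sec:extensions}

The proof of Theorem \ref{thm:main} is complete. We note two further consequences of the same calculation.

\subsection{Almost sure rates}

The bound \eqref{eq:rate} was obtained without \ref{a:waning}. For every $p>1/2$, it shows that weakly or strongly $p$-waning adaptation gives $T_n/n^p\to0$ in probability or almost surely, respectively.

Suppose, for instance, that the parameter may change only at the times $\sum_{j=1}^m\lceil j^\beta\rceil$, $m\ge1$, where $\beta>0$. Taking $D_k$ to be the indicator of these times, we get
$$
T_n=O\big(\sqrt{n\log n}+n^{1/(1+\beta)}\big)\qquad\text{a.s.}
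$$
For transitions with a common invariant distribution, this recovers the rates of \citep[Section 4.1]{hlrr}.

\subsection{Random limiting variance}

When the adaptation can settle at a random value, the limit law is typically a mixture of Gaussians \citep[cf.][Theorem 2.3]{af}. The product covers this case as well.

\begin{proposition}
Assume \ref{a:markov}, \ref{a:uniform} and weakly $1/2$-waning adaptation. If $V_n/n$ converges in probability to a random variable $\eta$, then $\E[e^{itT_n/\sqrt n}]\to\E[e^{-t^2\eta/2}]$ for all $t\in\R$.
\end{proposition}
\begin{proof}
Let $\zeta_n=it/\sqrt n$, $\xi=e^{-t^2\eta/2}$ and $\xi_m=e^{-t^2V_m/(2m)}$, so that $\E|\xi_m-\xi|\to0$. Fix $m$. The variable $\xi_m$ is $\F_m$-measurable, and the factors of $L_n$ have conditional mean one, so for large $n$,
$$
\E[\xi_mL_n(\zeta_n)]=\E[\xi_mL_m(\zeta_n)]\xrightarrow{n\to\infty}\E[\xi_m].
$$
The limit holds because $L_m(z)\to1$ uniformly as $z\to0$. The $L_n(\zeta_n)$ are uniformly bounded by \eqref{eq:imaginary}, so letting $m\to\infty$ gives $\E[\xi L_n(\zeta_n)]\to\E[\xi]$. Finally, $|\xi L_n(\zeta_n)-e^{itT_n/\sqrt n}|=|\xi W_n-1|$, which is uniformly bounded and tends to zero in probability.
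\end{proof}

\section{Discussion}
\label{sec:discussion}

Our proof shares the Poisson solutions $g_s$ with \citep{am,lv}. They are already part of the statement, through \ref{a:variance}. It also shares the telescoping step: $T_n+B_n$ is the martingale of those papers. The single identity in the proof of Lemma \ref{lem:poisson} replaces the double summation in \citep[Lemma 8]{lv}.

The main saving is that the martingale needs no separate analysis. The argument does without \citep[Lemmas 4--6]{lv} and the results on which they rest, namely the martingale convergence theorem, Kronecker's lemma and the martingale central limit theorem. Apart from basic measure theory, the only theorem we quote is L\'evy's. The case $\sigma_\varphi^2=0$ needs no special treatment. No moment bound on the adaptation error $B_n$ is needed either, because for imaginary $z$ it affects only the phase of the product.

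The simplicity does depend on $g_s$ being bounded, as it always is in Theorem \ref{thm:main}. For unbounded test functions, such as those treated in \citep{am,af,wary}, the expansion in Lemma \ref{lem:taylor} need not hold uniformly, and we claim no simplification there.

\appendix

\section{Measurability}
\label{app:measurable}

We verify Remark \ref{rem:measurable} with the monotone class theorem in the following form \citep[Theorem 3.14]{williams}. Suppose that a vector space of bounded real functions is closed under bounded increasing limits, and contains the constants and the indicators of a family of sets closed under finite intersections. Then it contains every bounded function measurable with respect to the $\sigma$-algebra generated by that family.

The bounded measurable $u:\Sp\times\X\to\R$ for which both claims of Remark \ref{rem:measurable} hold form a vector space. It contains the constants, and is closed under bounded increasing limits by dominated convergence. If $u$ is the indicator of a measurable rectangle $E\times A$, then $P_su_s(x)=\mathbf 1_E(s)P_s(x,A)$ is measurable, and \eqref{eq:one-step} is \ref{a:markov} multiplied by the $\F_k$-measurable variable $\mathbf 1_E(S_k)$. The space therefore contains all bounded measurable real $u$. For complex $u$, take real and imaginary parts.

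\end{document}
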